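\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amsfonts}
\def\theequation{\thesection.\arabic{equation}}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Worst-Case Complexity Bound for Non-Monotone Line Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the complexity theorem of Grapiglia and Sachs for non-monotone line searches whose relaxation terms need not be summable. The proof singles out the shortest step of the run. It needs no auxiliary lemma and no induction on the step sizes, and it uses the smoothness of the objective for at most one trial step. The hypotheses and constants of the theorem are unchanged.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A Short Proof for Non-Monotone Line Searches}{A Short Proof for Non-Monotone Line Searches}

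\section{Introduction}

A worst-case complexity bound tells how long an optimization method can run before it meets a point with gradient norm at most $\epsilon$. Such bounds are known for several non-monotone line searches, which may accept steps that increase the objective \cite{CST,GS17,GS}. The rules in \cite{GLL} and \cite{ZH} are standard examples. Both belong to the framework of Sachs and Sachs \cite{SS}, where a term $\nu_k\geq 0$ is added to the Armijo condition \cite{ARM}.

For this framework, Grapiglia and Sachs obtained a bound of $\mathcal{O}(\epsilon^{-2})$ iterations for summable $\{\nu_k\}$ \cite{GS17}. They then proved a general bound that only asks the averages of $\{\nu_k\}$ to tend to zero \cite[Theorem 2.7]{GS}.\footnote{Statements in \cite{GS} are numbered as in its arXiv version.} That proof has three stages. A quadratic upper bound for the objective is quoted from a textbook. A lemma, whose proof is referred to \cite{GS17}, bounds the step size from below at every iteration. Finally, the resulting decreases are added up. The second stage must deal with the memory of the method, since each line search starts from a value left by the previous one. Later analyses follow the same plan: Aminifard and Grapiglia \cite{AG} quote the step-size lemma, and Pinheiro and Grapiglia \cite{PG} prove an analogue for a multiobjective method without memory.

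Here we add up the acceptance tests first. The sum can be estimated in terms of the shortest step alone, so only the iteration that took this step has to be examined. There the memory plays no role: an iteration that does not backtrack takes a longer step than its predecessor, so the shortest step is the very first trial or comes right after a rejection. One estimate at the rejected point finishes the proof. Throughout, steps are compared by their step sizes.

The original proof is already elementary, and our simplification concerns its structure rather than its analytic tools. The telescoping sum is that of \cite{GS17,GS}. Estimating the last rejected trial is classical (see, e.g., \cite{ZH}). Choosing the shortest step is a relative of the first-violation argument that bounds trust-region radii from below \cite[Chapter 6]{CGT}, with the difference that no threshold has to be fixed beforehand.

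Section 2 contains the proof and the complexity estimates that follow from it. Section 3 deduces global convergence, and Section 4 treats the Metropolis-based rule of \cite{GS}.

\section{Worst-Case Complexity Analysis}

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The method of \cite{GS} for minimizing a Fr\'echet differentiable function $f:X\to\mathbb{R}$ reads as follows, where $g_k=\nabla f(x_k)$.

\medskip
\noindent\textbf{Algorithm 1. (Non-Monotone Line Search)}\\[0.2cm]
\textbf{Step 0} Take $x_0\in X$, $\alpha_0>0$, $\beta,\rho\in(0,1)$ and $k:=0$.\\
\textbf{Step 1} Select $d_k\in X$ with $\langle g_k,d_k\rangle<0$.\\
\textbf{Step 2} For $l=0,1,\ldots$, select $\nu_{k,l}\geq0$ and test whether
\begin{equation}
f(x_k+\alpha_k\beta^{l}d_k)\leq f(x_k)+\rho\alpha_k\beta^{l}\langle g_k,d_k\rangle+\nu_{k,l}.
\label{eq:test}
\end{equation}
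Call $l_k$ the first index that passes, and put $\nu_k=\nu_{k,l_k}$.\\
\textbf{Step 3} Put $x_{k+1}=x_k+\alpha_k\beta^{l_k}d_k$ and $\alpha_{k+1}=\alpha_k\beta^{l_k-1}$. Increase $k$ by one and return to Step 1.
\medskip

Step 2 is finite because $f$ is differentiable, $\langle g_k,d_k\rangle<0$ and $\rho<1$. We work under the assumptions of \cite{GS}:
\begin{itemize}
\item[\textbf{A1}] For some $L>0$, $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for all $x,y\in X$.
\item[\textbf{A2}] The function $f$ has a lower bound $f_{low}\in\mathbb{R}$.
\item[\textbf{A3}] There are $c_1,c_2>0$ with $\langle g_k,d_k\rangle\leq-c_1\|g_k\|^2$ and $\|d_k\|\leq c_2\|g_k\|$ for every $k$.
\item[\textbf{A4}] $\frac1T\sum_{k=0}^{T-1}\nu_k\to0$ as $T\to+\infty$.
\end{itemize}
We also keep the constant
\begin{equation*}
\kappa_c=\rho\beta c_1\bar\alpha,\qquad\text{where}\quad
\bar\alpha=\min\left\{\alpha_0,\frac{2(1-\rho)c_1}{Lc_2^2}\right\}.
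\end{equation*}
When A4 holds and $\epsilon>0$, let $T_0(\epsilon)$ be any threshold such that
\begin{equation}
\sum_{k=0}^{T-1}\nu_k\leq\frac{\kappa_c\epsilon^2}{2}\,T\qquad\text{for all integers } T\geq T_0(\epsilon).
\label{eq:T0}
\end{equation}
The second assertion below is Theorem 2.7 of \cite{GS}. The first one occurs within its proof there.

\begin{theorem}
\label{thm:main}
Let Algorithm 1 generate $\{x_k\}$ under A1--A3, and let $T\geq1$ be an integer. Then
\begin{equation}
\kappa_c\sum_{k=0}^{T-1}\|g_k\|^2\leq f(x_0)-f_{low}+\sum_{k=0}^{T-1}\nu_k.
\label{eq:main}
\end{equation}
If moreover A4 holds, $\epsilon>0$ and
\begin{equation}
T\geq\max\left\{T_0(\epsilon),\frac{2(f(x_0)-f_{low})}{\kappa_c\epsilon^2}\right\},
\label{eq:T}
\end{equation}
then $\min_{0\leq k<T}\|g_k\|\leq\epsilon$.
\end{theorem}

\begin{proof}
Let $a=\alpha_{j+1}$ be the smallest of $\alpha_1,\ldots,\alpha_T$. Each iteration $k<T$ accepts the step size $\beta\alpha_{k+1}\geq\beta a$. Adding the $T$ accepted tests (\ref{eq:test}) and using A2 and A3, we get
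\begin{equation}
\rho\beta c_1a\sum_{k=0}^{T-1}\|g_k\|^2\leq f(x_0)-f_{low}+\sum_{k=0}^{T-1}\nu_k.
\label{eq:sum}
\end{equation}
If $l_j=0$, then $\alpha_j=\beta a<a$, so minimality forces $j=0$ and $a=\alpha_0/\beta$. Otherwise, iteration $j$ tried and rejected the step size $\alpha_j\beta^{l_j-1}=a$. Then $\nu_{j,l_j-1}\geq0$, A3 and A1 give
\begin{equation}
\begin{split}
(1-\rho)c_1a\|g_j\|^2&<f(x_j+ad_j)-f(x_j)-a\langle g_j,d_j\rangle\\
&=\int_0^a\langle\nabla f(x_j+sd_j)-g_j,d_j\rangle\,ds
\leq\frac{Lc_2^2a^2}{2}\|g_j\|^2,
\end{split}
\label{eq:reject}
\end{equation}
whence $a>2(1-\rho)c_1/(Lc_2^2)$. In both cases $a\geq\bar\alpha$, so (\ref{eq:sum}) implies (\ref{eq:main}). Under (\ref{eq:T}), the right-hand side of (\ref{eq:main}) is at most $\kappa_cT\epsilon^2$, so $\|g_k\|\leq\epsilon$ for some $k<T$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper records what else the argument gives.

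\begin{remark}
Assumption A1, the bound on $\|d_k\|$ and the sign of $\nu_{k,l}$ were used only in (\ref{eq:reject}), that is, for a single trial step. The case $l_j=0$ also shows that the theorem remains true with $\alpha_0/\beta$ in place of $\alpha_0$ in the definition of $\bar\alpha$.
\end{remark}

\begin{remark}
The step-size bound \cite[Lemma 2.4]{GS} is an output of the proof, since $\alpha_T\geq a\geq\bar\alpha$. It leads as usual to the evaluation count of \cite[Theorem 2.5]{GS}. Indeed, by Step 3, the number of trial points in the first $T$ iterations is
\begin{equation*}
\sum_{k=0}^{T-1}(l_k+1)=2T+\frac{\log(\alpha_0/\alpha_T)}{\log(1/\beta)}\leq2T+\frac{\log(\alpha_0/\bar\alpha)}{\log(1/\beta)}.
\end{equation*}
\end{remark}

\begin{remark}
A different smoothness assumption changes only the last estimate in (\ref{eq:reject}). Suppose that A1 is replaced by $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|^p$, with $p\in(0,1]$. The integral is then at most $L(c_2a\|g_j\|)^{1+p}/(1+p)$, so a rejection gives
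\begin{equation*}
a>\gamma\|g_j\|^{\frac1p-1},\qquad\text{where}\quad
\gamma=\left(\frac{(1+p)(1-\rho)c_1}{Lc_2^{1+p}}\right)^{1/p}.
\end{equation*}
With $m=\min_{0\leq k<T}\|g_k\|$, inequality (\ref{eq:sum}) yields
\begin{equation*}
\rho c_1T\min\left\{\alpha_0m^2,\beta\gamma m^{1+\frac1p}\right\}\leq f(x_0)-f_{low}+\sum_{k=0}^{T-1}\nu_k.
\end{equation*}
For summable $\{\nu_k\}$ this is a bound of $\mathcal{O}(\epsilon^{-(1+1/p)})$ iterations, the order obtained in \cite{PG} for line searches that always start from the unit step.
\end{remark}

Explicit bounds now require only an estimate of $\sum_{k<T}\nu_k$. The three parts of the next statement recover Corollary 2.8, Corollary 2.9 and Lemma 2.11 of \cite{GS}. The condition $T\geq1+k_0$ in the second of these results and the additive term $k_1$ in the third are not needed.

\begin{corollary}
\label{cor:cases}
Let Algorithm 1 generate $\{x_k\}$ under A1--A3, and let $\epsilon>0$.
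\begin{itemize}
\item[(a)] If $S=\sum_{k=0}^{+\infty}\nu_k<+\infty$, then Theorem \ref{thm:main} applies with $T_0(\epsilon)=2S/(\kappa_c\epsilon^2)$.
\item[(b)] If $\nu_k\to0$, with $\nu_k\leq C$ for all $k$ and $\nu_k\leq\kappa_c\epsilon^2/4$ from an index $k_0$ on, then Theorem \ref{thm:main} applies with $T_0(\epsilon)=4k_0C/(\kappa_c\epsilon^2)$.
\item[(c)] If $\nu_k\leq\frac{\kappa_c}{2}\|g_k\|^2$ from an index $k_1$ on, then
\begin{equation}
\sum_{k=0}^{+\infty}\|g_k\|^2\leq B\equiv\frac{2}{\kappa_c}\left(f(x_0)-f_{low}+\sum_{k=0}^{k_1-1}\nu_k\right),
\label{eq:square}
\end{equation}
and so $\|g_k\|>\epsilon$ for at most $B\epsilon^{-2}$ indices $k$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a) and (b) we have $\nu_k\to0$, which implies A4. The sum $\sum_{k<T}\nu_k$ is at most $S$ in case (a) and at most $k_0C+T\kappa_c\epsilon^2/4$ in case (b), and this gives (\ref{eq:T0}). In case (c), insert
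\begin{equation*}
\sum_{k<T}\nu_k\leq\sum_{k<k_1}\nu_k+\frac{\kappa_c}{2}\sum_{k<T}\|g_k\|^2
\end{equation*}
into (\ref{eq:main}), move the last sum to the left and let $T\to+\infty$.
\end{proof}

\section{Global Convergence Results}

The following result contains Theorems 3.1 and 3.3 of \cite{GS}. The first of these assumes $\nu_k\to0$. That A4 suffices was observed, in the multiobjective setting, in \cite[Corollary 3.7]{PG}.

\begin{theorem}
Let Algorithm 1 generate an infinite sequence $\{x_k\}$ under A1--A3. If A4 holds, then $\liminf_{k\to+\infty}\|g_k\|=0$. If $\nu_k=o(\|g_k\|^2)$, then $\lim_{k\to+\infty}\|g_k\|=0$.
\end{theorem}

\begin{proof}
Under A4, dividing (\ref{eq:main}) by $T$ shows that the averages of $\|g_k\|^2$ tend to zero, which rules out a positive lower limit. If $\nu_k=o(\|g_k\|^2)$, then Corollary \ref{cor:cases}(c) applies, and the terms of the convergent series (\ref{eq:square}) tend to zero.
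\end{proof}

\section{The Metropolis-Based Rule}

For parameters $\sigma,\theta>0$, the rule introduced in \cite[Section 4]{GS} can be written as
\begin{equation}
\nu_{k,l}=\sigma\,(k+1)^{-\max\{\theta,\;f(x_k+\alpha_k\beta^ld_k)-f(x_k)\}}.
\label{eq:metropolis}
\end{equation}
The bounds given there are $\mathcal{O}(\epsilon^{-2})$ for $\theta>1$ and $\mathcal{O}(\epsilon^{-2(1+\theta)/\theta})$ for $\theta\leq1$. Working with a variant of this rule, Aminifard and Grapiglia \cite[Lemma 2.1]{AG} improved the second order by summing the relaxation terms directly. Their computation applies to (\ref{eq:metropolis}) as it stands.

\begin{corollary}
Under A1--A3, Algorithm 1 with rule (\ref{eq:metropolis}) reaches $\|g_k\|\leq\epsilon$ within a number of iterations that, as $\epsilon\to0$, is $\mathcal{O}(\epsilon^{-2})$ for $\theta>1$, $\mathcal{O}(\epsilon^{-2}\ln(1/\epsilon))$ for $\theta=1$, and $\mathcal{O}(\epsilon^{-2/\theta})$ for $\theta<1$.
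\end{corollary}

\begin{proof}
Since $\nu_k\leq\sigma(k+1)^{-\theta}$, inequality (\ref{eq:main}) gives
\begin{equation*}
\min_{0\leq k<T}\|g_k\|^2\leq\frac{1}{\kappa_cT}\left(f(x_0)-f_{low}+\sigma+\sigma\int_1^Ts^{-\theta}\,ds\right).
\end{equation*}
In the three cases the right-hand side is $\mathcal{O}(T^{-1})$, $\mathcal{O}(T^{-1}\ln T)$ and $\mathcal{O}(T^{-\theta})$, respectively.
\end{proof}

\section{Conclusion}

We proved the complexity theorem of \cite{GS}, with its original hypotheses and constants, from one telescoping sum and one integral estimate. Since the shortest step of a run is either the first trial or follows a rejection, the step sizes need not be followed from one iteration to the next. Only one line of the proof depends on the smoothness assumption, and changing that line covers H\"older continuous gradients as well.

\end{document}
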